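# PARENT-DEPENDENT SUPPORTS RAISE THE MINIMAX NUMBER OF PAIRED INTERVENTIONS FROM log d TO √d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Same-unit factual–interventional pairs can identify $d$ latent causal variables and their graph through an unknown nonlinear decoder. Cao et al. (2026) showed that $\lceil\log_2(d+1)\rceil$ multi-target environments suffice, under a faithfulness condition, when conditional supports do not depend on parent values. This requirement excludes bounded additive noise. We determine the order of the minimax count without it. We consider smooth scalar invertible-noise models with a diffeomorphic decoder, positive replacement densities, continuous support endpoints, and edges that are active on the factual support. For designs fixed in advance and $d\ge2$, the count lies between $\sqrt{d-2}$ and $\sqrt{8d}+3$. For every design with $m$ environments, we construct a single family of observed laws that is compatible with **every** DAG on some set of at least $d-m^2-1$ nodes. These models satisfy the faithfulness condition of Cao et al., and their conditional supports omit an arbitrarily small fraction of each variable's range. Conversely, an explicit design with fewer than $\sqrt{8d}+3$ environments identifies the DAG and, on the factual support, the variables up to permutation and monotone transformations. It needs no faithfulness assumption.

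## 1 INTRODUCTION

Causal representation learning asks which experiments determine the causal variables behind an unstructured observation. Observing one unit before and after an intervention is particularly useful, because the noise of every untargeted variable is shared by the two observations. Brehmer et al. (2022) proved identification from such pairs with one intervention per variable. Cao et al. (2026) reduced the number of environments to $\lceil\log_2(d+1)\rceil$ and proved this count optimal for their model class.

Their class has *fixed conditional supports*: the values a variable can take are the same for all values of its parents. The mechanism $Z_2=Z_1+U_2$ with uniform $U_2$ violates this condition. Dependence between supports is a source of identifying information in other settings (Wang & Jordan, 2021; Ahuja et al., 2023), so one might expect the logarithmic count to survive. We show that the count becomes $\Theta(\sqrt d)$.

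The loss comes from a constant of integration. A causal variable is recovered by integrating its replacement density along its noise coordinate. With fixed supports, the integral starts at zero. Otherwise it starts at the probability that the replacement falls below the conditional support. This probability is a function of the parents, and it can carry their entire causal effect. It has to be learned from observations outside the factual support, where the decoder is only partly determined.

Two environments can supply the missing constant. If one targets node $j$, and the other targets all its remaining targets but not $j$, their laws together reveal on which side of the support the replacement fell. With $m$ environments there are about $m^2$ ordered pairs, and a round-robin design makes a constant fraction of them useful. This gives the upper bound.

The lower bound must exclude every other way of using the data. We reserve at most $m^2$ nodes as *relays*, in one layer per environment, including the factual one. Each layer cancels a change of density whenever all its nodes lie inside their conditional supports. After the last layer, the change survives only where the decoder can absorb it. The same relays conceal all edges among all but one of the other nodes.

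The paper makes three contributions.

1. *Graph non-identification.* Any design with $m$ environments admits observed laws that leave the DAG on at least $d-m^2-1$ nodes completely undetermined. For $m=O(\log d)$, this is all but $O(\log^2 d)$ nodes.
2. *Identification with moving supports.* We give a combinatorial condition on the design that identifies every model of Section 2, with hidden targets and no faithfulness assumption.
3. *Optimal order.* For this class, the minimax number of non-adaptive environments is $\Theta(\sqrt d)$. Recovering only the noise coordinates and the targets still takes $O(\log d)$.

## 2 PROBLEM FORMULATION

### 2.1 Latent structural model

Let $\mathcal G$ be a DAG on $[d]$, with $d\ge2$. Variable $i$ takes values in an open interval $I_i$, and $\mathcal Z=\prod_i I_i$. Residuals $\mathbf U\sim\mathrm{Unif}((0,1)^d)$ generate

$$Z_i=f_i(Z_{\mathrm{pa}(i)},U_i),\qquad \mathbf X=g(\mathbf Z). \tag{1}$$

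Write $\mathbf Z=F(\mathbf U)$ for the solution map. We assume the following.

**(M1)** Each $f_i:\prod_{k\in\mathrm{pa}(i)}I_k\times(0,1)\to I_i$ is $C^2$, with $\partial_{u_i}f_i>0$. The *conditional support* $f_i(z_{\mathrm{pa}(i)},(0,1))$ is an interval $(a_i(z),b_i(z))$ whose endpoints are continuous as maps into $[-\infty,\infty]$.

**(M2)** Each edge $k\to i$ is *active on the factual support*: $\partial_{z_k}f_i(F_{\mathrm{pa}(i)}(u),u_i)\ne0$ for some $u\in(0,1)^d$.

**(M3)** The decoder $g$ is a $C^2$ diffeomorphism from $\mathcal Z$ onto the observation manifold $\mathcal X$.

The structural model of Cao et al. (2026) is the case $(a_i,b_i)\equiv I_i$.

### 2.2 Labeled paired interventions

A *design* is a list of target sets $S_1,\dots,S_m\subseteq[d]$. The index $0$ denotes the factual environment, with $S_0=\varnothing$. The *signature* of node $i$ is $\boldsymbol\sigma_i=(\mathbf 1\{i\in S_e\})_{e=1}^m\in\mathbb R^m$.

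**(M4)** In environment $e$, each $i\in S_e$ is replaced by a draw from a positive $C^1$ density $\nu_i^e$ on $I_i$. These draws are independent of one another and of $\mathbf U$. All other nodes keep their mechanisms and residuals.

Denote the resulting variables by $\mathbf Z^{(e)}$ and $\mathbf X^{(e)}$, and the CDF of $\nu_i^e$ by $N_i^e$. The *observed laws* are the law of $\mathbf X$ and the laws of $(\mathbf X,\mathbf X^{(e)})$ for $e\in[m]$. A *model* always satisfies (M1)–(M4), and models being compared share $\mathcal X$.

### 2.3 Terminal-response faithfulness

A node set is *ancestor closed* if it contains all ancestors of its members. Terminal-response faithfulness (TRF; Cao et al., 2026) requires that, for each such set $R$, every non-sink $j$ of $\mathcal G[R]$ has a descendant $\ell$ that is a sink of $\mathcal G[R]$ and satisfies $\partial_{u_j}F_\ell\not\equiv0$.

Our upper bound does not use TRF. Our counterexamples satisfy the stronger condition

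$$\partial_{u_j}F_\ell\not\equiv0\quad\text{whenever $j$ is an ancestor of $\ell$.} \tag{2}$$

### 2.4 Identification target

Two models are *causally equivalent* if there is an isomorphism of their DAGs with the following property. On the factual support, matched residuals agree up to the reflection $u\mapsto1-u$, and matched variables agree up to strictly monotone scalar maps.

Let $m^\star(d)$ be the least size of a design under which any two models with the same observed laws are causally equivalent. As in Cao et al. (2026), the design is chosen before any data are seen. Our lower bound compares models with identical target sets. Our upper bound allows the competing model any target sets. Both bounds therefore hold whether the targets are hidden or disclosed.

## 3 RESOLVED ENVIRONMENTS AND RELAY LAYERS

### 3.1 Clamped residuals

A replacement may leave the conditional support, in which case no residual value produces it. We extend the residual by the conditional CDF:

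$$\Psi_i(z)=\mathbb P\{f_i(z_{\mathrm{pa}(i)},U_i)\le z_i\},\qquad q=\Psi\circ g^{-1}:\mathcal X\to[0,1]^d. \tag{3}$$

The *clamped residual* $q_i$ equals $0$ below the conditional support, $1$ above it, and the usual residual inside it. Node $i$ is *in range* when $q_i\in(0,1)$. Environment $e$ takes values in

$$\mathcal X_e=\{x\in\mathcal X:\ q_i(x)\in(0,1)\text{ for all }i\notin S_e\}.$$

In particular, $\mathcal X_0$ is the factual support.

### 3.2 A two-node worked example

Take $I_1=I_2=(0,1)$, $|\alpha|<1/2$, and

$$Z_1=U_1,\qquad Z_2=\tfrac14+\tfrac12U_2+\alpha\bigl(Z_1-\tfrac12\bigr).$$

Replace node 2 uniformly. On the open square, the clamped residuals have density $1/2$ for every $\alpha$. The density ratio on the factual support therefore says nothing about the edge. However,

$$\mathbb P(q_2=0\mid q_1=u_1)=\tfrac14+\alpha\bigl(u_1-\tfrac12\bigr).$$

The edge is visible in how the remaining mass splits between the two sides. With a single target, this split is observable. With many targets, the other replaced nodes can also leave their supports, and the two sides need no longer be distinguishable.

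### 3.3 Resolved environments

**Definition 3.1.** Environment $e$ is *resolved* if, for each $j\in S_e$, some $e'\in\{0,\dots,m\}$ satisfies

$$S_e\setminus S_{e'}=\{j\}. \tag{4}$$

A collection of environments is *separating* if, for every ordered pair $i\ne j$, one of them targets $i$ but not $j$.

Under (4), a point of $\mathcal X_e$ belongs to $\mathcal X_{e'}$ exactly when $j$ is in range. On that overlap, the pairs from $e'$ determine $q_j$. Continuity then determines the side at every other point of $\mathcal X_e$.

### 3.4 Relay layers

Suppose instead that $j\notin S_r$ and that

$$\boldsymbol\sigma_j=\sum_{k\in B_r}c_{jk}\boldsymbol\sigma_k$$

for a set $B_r$ of other nodes, none of which is targeted in environment $r$. Change the density of node $j$ by a factor $D$ that equals one while $j$ is in range. Let each $k\in B_r$ respond by multiplying its own in-range density by $D^{-c_{jk}}$, adjusting its out-of-range mass to compensate.

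In every environment that targets $j$, the exponents of the targeted relays sum to one. The factor $D$ therefore cancels whenever all of $B_r$ is in range, which is always the case in environment $r$.

We pass the remaining factor through one such layer for each environment that does not target $j$. It then survives only on lines in direction $j$ that none of these environments visits. On those lines, no pair prevents the decoder from moving coordinate $j$. Appendix D makes this cancellation exact and carries it out for many nodes at once.

## 4 IDENTIFICATION RESULTS

### 4.1 Residual coordinates and targets

The noise coordinates remain identifiable with logarithmically many environments.

**Proposition 4.1 (Residual identification).** *If the design is separating, the observed laws determine the residuals on $\mathcal X_0$ up to permutation and reflections. They determine the target sets up to the same permutation.*

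The binary digits of the node labels and their complements give a separating design of size $2\lceil\log_2d\rceil$. The proof is in Appendix B.

### 4.2 Full causal identification

**Theorem 4.2 (Identification from resolved environments).** *Let a model satisfy (M1)–(M4), and suppose that its resolved environments form a separating collection. Then every model with the same observed laws, whatever its target sets, is causally equivalent to it.*

A resolved environment reveals the joint law of all clamped residuals, including its atoms at $0$ and $1$. These atoms restore the constants of integration, after which sinks can be removed one at a time. Appendix C gives the proof.

### 4.3 Non-identification below the square root

**Theorem 4.3 (Every DAG on the remaining nodes fits the same laws).** *Fix any design with $m$ environments on $d\ge m^2+3$ nodes, and any $\varepsilon\in(0,1)$. There is a set $W\subseteq[d]$ with $|W|\ge d-m^2-1$, and a model $\mathfrak m_H$ for every DAG $H$ on $W$, such that:*

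*(i) all $\mathfrak m_H$ have the same observed laws under this design;*

*(ii) the DAG of $\mathfrak m_H$ induces $H$ on $W$, and its other edges do not depend on $H$;*

*(iii) all mechanisms and decoders are $C^\infty$, and (2) holds, so TRF holds;*

*(iv) every variable has factual range $I_i=(0,1)$, every replacement is uniform on $(0,1)$, and every conditional support has length at least $1-\varepsilon$.*

The graphs $H$ range over all edge sets and all causal orders. Thus, for these laws, the data determine neither the presence nor the direction of any edge inside $W$. Part (iv) shows that an arbitrarily small departure from fixed supports is enough. When $d<m^2+3$, the bound $d-m^2-1$ is at most one and there are no edges to conceal. The construction is in Appendix D.

### 4.4 Optimal intervention complexity

**Corollary 4.4 (Minimax number of environments).** *For the class (M1)–(M4) and every $d\ge2$,*

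$$\sqrt{d-2}\ \le\ m^\star(d)\ <\ \sqrt{8d}+3. \tag{5}$$

*The same bounds hold for the subclass satisfying TRF.*

For the upper bound, label the nodes by edges of a complete graph. The environments are its vertex stars and the complements of the matchings in a round-robin schedule. Appendix E verifies the design.

In particular, for every $d\ge39$, no design with $\lceil\log_2(d+1)\rceil$ environments identifies all models in this class.

## 5 DISCUSSION AND CONCLUSION

The logarithmic guarantee of Cao et al. (2026) cannot be extended to parent-dependent supports, even under TRF. The recovery of residuals and targets survives at logarithmic cost. The recovery of causal variables and their graph requires $\Theta(\sqrt d)$ environments in the worst case.

The two bounds in (5) differ asymptotically by a factor $\sqrt8$, and we do not determine the sharp constant. The lower bound concerns non-adaptive designs and worst-case mechanisms and replacement laws. Its mechanisms are smooth but not analytic, and its relays have many parents. We leave open whether adaptivity, bounded in-degree, analyticity, or generic replacement laws restore a logarithmic count.

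# Appendix

## A RELATED WORK

**Paired interventions.** Brehmer et al. (2022) identify real-valued latent models from atomic paired interventions. Li et al. (2025) allow arbitrary target sets and identify causal abstractions. The closest work is Cao et al. (2026). We take from it the experimental setting, the minimax question, and the plan of the upper-bound proof: align the residuals, remove sinks using conditional CDFs, and read edges from the inverse solution map. Its argument uses the fact that each density factor integrates to one along its own residual. This fails when supports move, and resolved environments supply the replacement. Its lower bound comes from zero or repeated signatures, so it cannot exceed $\lceil\log_2(d+1)\rceil$.

**Numbers of experiments.** Logarithmic bounds for observed variables are due to Eberhardt et al. (2005). Hyttinen et al. (2013) relate experiment selection to separating systems; our "separating" is the classical notion of a completely separating system. For linear latent models, Squires et al. (2023) show that $d$ single-node interventions are necessary in the worst case, while Lee et al. (2026) use $O(\log d)$ multi-node environments. We know of no earlier superlogarithmic lower bound for scalar invertible-noise models with exact pairs and unrestricted target sets.

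**Supports and transport.** Wang & Jordan (2021) and Ahuja et al. (2023) use independence of supports as an identifying constraint. The map $\Psi$ is the transform of Rosenblatt (1952). Proving non-identifiability by absorbing a triangular or measure-preserving map into the decoder is standard in nonlinear ICA (Hyvärinen & Pajunen, 1999). The task of the relay construction is to make one such map compatible with all the paired laws simultaneously.

## B RESIDUAL IDENTIFICATION AND ITS EXTENSION

**Lemma B.1 (Observable supports).** *The map $q$ is continuous on $\mathcal X$ and restricts to a diffeomorphism $\mathcal X_0\to(0,1)^d$. Each $\mathcal X_e$ is open and connected. The observed laws determine $\mathcal X_e$ and*

$$\mathcal M_e=\{(x,x')\in\mathcal X_0\times\mathcal X_e:\ q_i(x)=q_i(x')\text{ for all }i\notin S_e\}.$$

*Both coordinate projections of $\mathcal M_e$ are onto.*

*Proof.* For fixed $z$, the equation $f_i(z_{\mathrm{pa}(i)},u)=z_i$ has at most one solution $u$. Dominated convergence in (3) therefore gives continuity.

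Solving the intervened equations defines a map

$$\prod_{i\in S_e}I_i\times(0,1)^{S_e^c}\longrightarrow\mathcal Z.$$

It is injective, its Jacobian is triangular with positive diagonal, and its image is $g^{-1}(\mathcal X_e)$. It is thus a diffeomorphism onto an open connected set. In these coordinates, $\mathbf X^{(e)}$ has a positive density.

It follows that the support of $\mathbf Z^{(e)}$ is the closure of $g^{-1}(\mathcal X_e)$. By continuity of the endpoints, this closure lies in

$$C=\{z\in\mathcal Z:\ a_i(z)\le z_i\le b_i(z)\text{ for all }i\notin S_e\}.$$

A point of $C\setminus g^{-1}(\mathcal X_e)$ has $z_i\in\{a_i(z),b_i(z)\}$ for some $i\notin S_e$. These endpoints do not depend on $z_i$, so an arbitrarily small change of $z_i$ leaves $C$. Hence $\mathcal X_e$ is the interior of the support of $\mathbf X^{(e)}$.

In the coordinates above, a pair consists of $\mathbf U$, the independent replacement draws, and a repeated copy of $\mathbf U_{S_e^c}$. Its support relative to $\mathcal X_0\times\mathcal X_e$ is therefore $\mathcal M_e$, and both projections are onto. □

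Primes on $q$, $F$, $S_e$ and other model objects refer to a second model with the same observed laws.

*Proof of Proposition 4.1.* For $x,y\in\mathcal X_0$, write $x\sim_e y$ if they have a common partner in $\mathcal M_e$. By Lemma B.1, this relation is the same in both models. It says that $q(x)$ and $q(y)$ agree outside $S_e$. Equally, it says that $q'(x)$ and $q'(y)$ agree outside $S'_e$.

Fix $j$, and intersect these relations over all $e$ with $j\in S_e$. Separation gives $\bigcap_{e:j\in S_e}S_e=\{j\}$. In the chart $q$, the equivalence classes are therefore lines in direction $j$. In the chart $q'$, they are coordinate subcubes with directions $\bigcap_{e:j\in S_e}S'_e$.

The map $T=q'\circ(q|_{\mathcal X_0})^{-1}$ is a diffeomorphism, so these subcubes have dimension one. Call their direction $\pi(j)$. Then $\partial_jT_k\equiv0$ for $k\ne\pi(j)$. Since $\mathrm DT$ is invertible, $\pi$ is a permutation, and $T_{\pi(j)}$ is a strictly monotone function of $u_j$ alone. It preserves the uniform law, so it equals $u_j$ or $1-u_j$.

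Comparing the two descriptions of $\sim_e$ now gives $S'_e=\pi(S_e)$. □

Relabel the second model by $\pi$. At each reflected coordinate, replace $(Z'_i,U'_i)$ by $(-Z'_i,1-U'_i)$, adjusting its mechanisms, replacement laws and decoder accordingly. This preserves (M1)–(M4) and the observed laws. We may therefore assume that

$$q=q'\text{ on }\mathcal X_0,\qquad S_e=S'_e\text{ for all }e. \tag{6}$$

**Lemma B.2 (Extension to resolved environments).** *Under (6), $q=q'$ on $\mathcal X_e$ for every resolved environment $e$.*

*Proof.* First let $e$ be any environment and $i\notin S_e$. Given $x'\in\mathcal X_e$, choose $x$ with $(x,x')\in\mathcal M_e$. Then

$$q_i(x')=q_i(x)=q'_i(x)=q'_i(x'). \tag{7}$$

Now let $e$ be resolved and $j\in S_e$, and choose $e'$ as in (4). Then

$$\mathcal X_e\cap\mathcal X_{e'}=\{x\in\mathcal X_e:q_j(x)\in(0,1)\}=\{x\in\mathcal X_e:q'_j(x)\in(0,1)\}.$$

On this set, $q_j=q'_j$ by (7) applied to $e'$. On the rest of $\mathcal X_e$, both functions take values in $\{0,1\}$. So $q_j-q'_j$ is continuous and integer-valued on the connected set $\mathcal X_e$. It vanishes on $\mathcal X_0\subseteq\mathcal X_e$, and hence on all of $\mathcal X_e$. □

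## C FULL IDENTIFICATION FROM RESOLVED ENVIRONMENTS

**Lemma C.1 (Conditional CDF of a clamped residual).** *Let $i\in S_e$, and let $P$ be an ancestor-closed set with $\mathrm{pa}(i)\subseteq P$ and $i\notin P$. Put $\mathbf Q=q(\mathbf X^{(e)})$. The law of $\mathbf Q_P$, restricted to $(0,1)^P$, has a positive density. For each $s\in(0,1)$, the unique continuous version of the conditional CDF on this open cube is*

$$\mathbb P(Q_i\le s\mid\mathbf Q_P=u)=N_i^e\bigl(F_i(u,s)\bigr). \tag{8}$$

*Here $F_i(u,s)$ denotes $F_i$ with $u_P=u$ and $u_i=s$.*

*Proof.* On the event $\mathbf Q_P\in(0,1)^P$, we have $\mathbf Z_P^{(e)}=F_P(\mathbf Q_P)$. The injective triangular map

$$u\longmapsto\bigl((F_k(u))_{k\in P\cap S_e},\ (u_k)_{k\in P\setminus S_e}\bigr)$$

sends $\mathbf Q_P$ to the replacement draws and reused residuals of $P$. A change of variables gives the density

$$\prod_{k\in P\cap S_e}\nu_k^e(F_k(u))\,\partial_{u_k}F_k(u)>0.$$

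On the same event, $Q_i\le s$ holds exactly when $Z_i^{(e)}\le F_i(\mathbf Q_P,s)$. The draw $Z_i^{(e)}$ is independent of $\mathbf Q_P$, which proves (8). Uniqueness follows from positivity of the density. □

*Proof of Theorem 4.2.* Apply Proposition 4.1 and assume (6). By Lemma B.2, the law of $\mathbf Q$ in each resolved environment is the same in both models.

Let $R$ be nonempty and ancestor closed in both graphs, starting with $R=[d]$. Choose a sink $j$ of $\mathcal G'[R]$.

*The node $j$ is also a sink of $\mathcal G[R]$.* Suppose not. Fix a topological order of $\mathcal G[R]$. Let $i$ be the first child of $j$ in this order, and let $P$ be the set of predecessors of $i$. No parent of $i$ is a strict descendant of $j$, since that would give an earlier child of $j$. By the chain rule and (M2),

$$\partial_{u_j}F_i=(\partial_{z_j}f_i)\,\partial_{u_j}F_j\not\equiv0. \tag{9}$$

Choose a resolved environment $e$ that targets $i$ but not $j$. In the second model, $Q_j=U'_j$. The vector $\mathbf Q_{R\setminus\{j\}}$ depends only on the residuals and replacement draws of $R\setminus\{j\}$, because this set is ancestor closed in $\mathcal G'$. Thus $Q_j$ is independent of $\mathbf Q_{R\setminus\{j\}}$.

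The same independence holds in the first model. The conditional CDF (8) therefore agrees almost everywhere with a function that does not involve $u_j$. By continuity it does not depend on $u_j$. Since $N_i^e$ is injective, neither does $F_i$. This contradicts (9).

*Recovering $Z_j$.* Choose a resolved environment $e$ targeting $j$. Lemma C.1 applies in both models with $P=R\setminus\{j\}$, and gives $N_j^e\circ F_j=N_j'^{\,e}\circ F'_j$. Hence

$$F'_j=M_j\circ F_j,\qquad M_j=(N_j'^{\,e})^{-1}\circ N_j^e,$$

where $M_j$ is an increasing diffeomorphism. The set $R\setminus\{j\}$ is again ancestor closed in both graphs. By induction, $F'=M\circ F$ for a componentwise diffeomorphism $M$.

*Recovering the edges.* On the open set $\mathcal Z_0=F((0,1)^d)$, differentiate $f_i(z_{\mathrm{pa}(i)},\Psi_i(z))=z_i$. For $k\ne i$, this gives

$$\partial_{z_k}\Psi_i=-\frac{\partial_{z_k}f_i}{\partial_{u_i}f_i}.$$

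By (M2), $k\to i$ is an edge exactly when $\partial_{z_k}\Psi_i\not\equiv0$ on $\mathcal Z_0$. The map $M$ sends $\mathcal Z_0$ onto $\mathcal Z'_0$, and $\Psi=\Psi'\circ M$ on $\mathcal Z_0$. Since $M$ acts componentwise, the criterion gives the same edges in both models. □

## D THE LOWER-BOUND CONSTRUCTION

### D.1 Selecting the relays

Fix one node $w$, called the *switch*.

**Lemma D.1 (Relay layers).** *The set $[d]\setminus\{w\}$ has a partition into possibly empty sets $W,B_0,\dots,B_m$ such that $|W|\ge d-m^2-1$ and, for every $r\in\{0,\dots,m\}$:*

*(a) $B_r\cap S_r=\varnothing$;*

*(b) every $j\in W\setminus S_r$ satisfies $\boldsymbol\sigma_j=\sum_{k\in B_r}c_{jk}\boldsymbol\sigma_k$ for some real numbers $c_{jk}$.*

*Proof.* Start with $W_0=[d]\setminus\{w\}$. For $r=0,\dots,m$, choose $B_r\subseteq W_r\setminus S_r$ whose signatures form a basis of $\operatorname{span}\{\boldsymbol\sigma_k:k\in W_r\setminus S_r\}$. Set $W_{r+1}=W_r\setminus B_r$, and finally $W=W_{m+1}$. Properties (a) and (b) follow.

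We have $|B_0|\le m$. For $r\ge1$, the signatures in $B_r$ vanish in coordinate $r$, so $|B_r|\le m-1$. There are at most $m+m(m-1)=m^2$ relays. □

### D.2 Auxiliary functions

Set $h=\varepsilon/16$ and $K=(0,3h]\cup[1-3h,1)$. Choose $C^\infty$ functions as follows.

- $\varphi:\mathbb R\to[0,\infty)$ has compact support in $(0,1)$ and integral one. Put $\zeta(s)=h^{-1}\varphi(s/h)$.
- $\chi:(0,1)\to[0,1]$ equals one on $K$ and zero on $[4h,1-4h]$.
- $\delta:(0,1)\to(0,4h]$ equals $4h$ on $(0,\frac12]$ and tends to zero as its argument tends to one.
- $\eta:(0,1)\to[0,\eta_0]$ is positive exactly on $(0,\frac12)$. The small constant $\eta_0>0$ is fixed below.
- $\kappa:(0,1)\to[0,\frac12]$ is positive exactly on $(\frac12,1)$.

For $\theta\in[1,2]$, define

$$\beta(s,\theta)=\varphi\Bigl(\frac{s}{h\theta}\Bigr)+\varphi\Bigl(\frac{1-s}{h(3-\theta)}\Bigr)-3\varphi\Bigl(\frac{s-2h}{h}\Bigr). \tag{10}$$

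Changing $\theta$ moves mass between the two tails while preserving the distribution of the values of $\beta$.

**Lemma D.2 (Tail rearrangement).** *The function $\beta(\cdot,\theta)$ vanishes outside $K$ and has integral zero. For $v\in[4h,1-4h]$,*

$$\int_0^v\beta(s,\theta)\,\mathrm ds=h(\theta-3). \tag{11}$$

*For every continuous $G$, the integral $\int_KG(\beta(s,\theta))\,\mathrm ds$ does not depend on $\theta$.*

*Proof.* The three terms of (10) are supported in the disjoint intervals $(0,h\theta)$, $(1-h(3-\theta),1)$ and $(2h,3h)$. Their integrals are $h\theta$, $h(3-\theta)$ and $-3h$. This proves the first claims. The rest of $K$ has length $2h$, so

$$\int_KG(\beta)=3h\int_0^1G(\varphi)+h\int_0^1G(-3\varphi)+2h\,G(0).\qquad\square$$

### D.3 The structural models

Fix a DAG $H$ on $W$. Order the nodes as follows: first $w$, then $W$ in a topological order of $H$, then $B_0,\dots,B_m$, with each layer in numerical order. Denote this order by $\prec$.

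We define a triangular map $z=\Gamma^H(v)$ on $(0,1)^d$, and call $v$ the *reference coordinates*. Write $t=v_w$. The edges of $H$ act when $t<\frac12$. The region $t>\frac12$ makes the other edges active and gives every variable its full range.

**The switch.** Set $z_w=t$.

**Nodes in $W$.** For $j\in W$, set

$$\theta_j=1+\frac1d\sum_{p\in\mathrm{pa}_H(j)}z_p,\qquad \lambda_j=1+\eta(t)\beta(v_j,\theta_j),\qquad z_j=\int_0^{v_j}\lambda_j. \tag{12}$$

Here and below, $\int_0^{v_i}\lambda_i$ integrates over the node's own coordinate, with the preceding coordinates fixed.

**Relay exponents.** For $r\in\{0,\dots,m\}$ and $j\in W\setminus S_r$, put

$$\omega_{rj}=\chi(v_j)\prod_{i\in W\setminus S_r,\ i<j}\bigl(1-\chi(v_i)\bigr),$$

where $<$ is the numerical order, which does not depend on $H$. Define

$$\gamma_r=\sum_{j\in W\setminus S_r}\omega_{rj}=1-\prod_{j\in W\setminus S_r}\bigl(1-\chi(v_j)\bigr),\qquad c_k=\sum_{j\in W\setminus S_r}\omega_{rj}\,c_{jk}\quad(k\in B_r). \tag{13}$$

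**Relays.** Start with $D_0=\prod_{j\in W}\lambda_j$. For $r=0,\dots,m$ and $k\in B_r$, define

$$\mu_k=1+\bigl(D_r^{c_k}-1\bigr)\zeta(v_k),\qquad \lambda_k=D_r^{-c_k}\mu_k,\qquad D_{r+1}=D_r^{1-\gamma_r}\prod_{k\in B_r}\mu_k, \tag{14}$$

and

$$z_k=\int_0^{v_k}\lambda_k+\frac{\kappa(t)}{d}\,v_k(1-v_k)\sum_{i\prec k,\ i\ne w}z_i. \tag{15}$$

Write $D^H=D_{m+1}$. Observe that

$$D_r=1\ \Longrightarrow\ D_{r+1}=1. \tag{16}$$

We now fix $\eta_0$. The quantities in (14) are continuous functions of $(\lambda_j)_{j\in W}$ near $(1,\dots,1)$, and of the values $\chi(v_j)$ and $\zeta(v_k)$, which range over compact sets. These functions do not depend on $H$, and they equal one when all $\lambda_j=1$. Moreover, $|\lambda_j-1|\le3\eta_0\max\varphi$. For small enough $\eta_0$, all $\lambda_i$, $\mu_k$ and $D_r$ are therefore well defined and lie in $[\frac12,2]$, for every $H$ and $v$.

Each $\lambda_i$ integrates to one in its own coordinate. For $i\in W$, this is Lemma D.2. For $k\in B_r$, the quantities $D_r$ and $c_k$ depend only on coordinates preceding $B_r$, and $\int_0^1\mu_k=D_r^{c_k}$.

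For $i\ne w$ and $t\le\frac12$, we have $\partial_{v_i}z_i=\lambda_i$. For $t\ge\frac12$, all $\lambda_i$ equal one, the derivative $\partial_{v_i}z_i$ lies in $[\frac12,\frac32]$, and $\Gamma^H$ does not depend on $H$. Thus $\Gamma^H$ is a triangular $C^\infty$ diffeomorphism of $(0,1)^d$, with diagonal derivatives in $[\frac12,2]$.

**Mechanisms.** Put $f_w(u_w)=u_w$. For $i\ne w$, obtain $f_i$ from (12) or (15) by substituting

$$v_i=\delta(t)+(1-2\delta(t))\,u_i. \tag{17}$$

In a relay mechanism, express the preceding reference coordinates through the preceding $z$-coordinates, using the triangular inverse of $\Gamma^H$.

The parents of $j\in W$ are $w$ and $\mathrm{pa}_H(j)$. The parents of a relay are all its predecessors. All replacements are uniform on $(0,1)$. The decoders are chosen in Section D.5.

**Lemma D.3 (Admissibility).** *These mechanisms are $C^\infty$. They satisfy (M1), (M2), condition (2), and parts (ii) and (iv) of Theorem 4.3.*

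*Proof.* Smoothness, strict monotonicity and part (ii) follow from the construction.

For $i\ne w$, the conditional support is the image of $(\delta(t),1-\delta(t))$ under $v_i\mapsto z_i$. Its endpoints are continuous. Each omitted tail has length at most $2\delta(t)\le8h=\varepsilon/2$. This bound tends to zero as $t\to1$, so the factual range is $(0,1)$. This proves (M1) and (iv).

We check activity and responses in three cases.

*Pairs inside $W$.* For $t<\frac12$, equations (11), (12) and (17) give

$$f_j=4h+(1-8h)u_j+h\,\eta(t)\Bigl(-2+\frac1d\sum_{p\in\mathrm{pa}_H(j)}z_p\Bigr). \tag{18}$$

Every edge of $H$ has a positive derivative here. So every ancestor of $j$ in $H$ has a positive response on $j$.

*Pairs $i\prec k$, with $k$ a relay and $i\ne w$.* For $t>\frac12$,

$$\partial_{z_i}f_k=\kappa(t)\,v_k(1-v_k)/d>0.$$

In this region, all edges not leaving $w$ have nonnegative derivatives. Hence $\partial_{u_i}F_k>0$ as well.

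*Pairs $(w,i)$.* Fix $u_i=h$. At $t=\frac12$, we have $f_i=v_i>4h$. As $t\to1$, we have $f_i\le2v_i\to2h$. Both bounds hold for all values of the other parents, so $F_i$ varies with $u_w$. For activity, hold every predecessor of $i$ other than $w$ at $\frac12$. This value lies in every conditional support, because $8h<\frac12$. These predecessor values therefore occur factually for every $t$, and $f_i$ varies with $t$ along them. □

### D.4 A common density for all environments

Put $\mathbf V^{(e)}=(\Gamma^H)^{-1}(\mathbf Z^{(e)})$ for $e=0,\dots,m$. The switch value $t=V_w^{(e)}$ is either $U_w$ or an independent uniform draw. The joint law of $(\mathbf U,t)$ does not depend on $H$.

Condition on $(\mathbf U,t)$. Each untargeted coordinate other than $w$ is given by (17). The replacements are uniform and $\Gamma^H$ is triangular, so the remaining coordinates have conditional density

$$\prod_{i\in S_e\setminus\{w\}}\partial_{v_i}\Gamma_i^H(v). \tag{19}$$

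For $t\ge\frac12$, this density does not depend on $H$. For $t<\frac12$, the vector $\mathbf V^{(e)}$ lies in the slab

$$L_e=\bigl\{v\in(0,1)^d:\ t<\tfrac12,\ \ v_i\in(4h,1-4h)\text{ for all }i\notin S_e\cup\{w\}\bigr\}.$$

The next lemma shows that the densities (19) are restrictions of a single function.

**Lemma D.4 (Exact cancellation).** *For every $e\in\{0,\dots,m\}$ and $v\in L_e$,*

$$\prod_{i\in S_e\setminus\{w\}}\lambda_i=D^H(v).$$

*Proof.* On $L_e$, every untargeted $j\in W$ has $\lambda_j=1$ and $\chi(v_j)=0$. Every untargeted relay $k$ has $\zeta(v_k)=0$, and so $\mu_k=1$. In particular,

$$\prod_{j\in W\cap S_e}\lambda_j=D_0.$$

If $\omega_{rj}\ne0$, then $\chi(v_j)\ne0$, and hence $j\in S_e$. In that case $e\ge1$, and coordinate $e$ of Lemma D.1(b) reads $\sum_{k\in B_r\cap S_e}c_{jk}=1$. By (13),

$$\sum_{k\in B_r\cap S_e}c_k=\sum_{j\in W\setminus S_r}\omega_{rj}=\gamma_r.$$

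Therefore

$$\prod_{k\in B_r\cap S_e}\lambda_k=D_r^{-\gamma_r}\prod_{k\in B_r}\mu_k=\frac{D_{r+1}}{D_r}.$$

Multiplying over $r=0,\dots,m$ proves the claim. □

### D.5 Absorbing edges into the decoder

**Lemma D.5 (Edge removal).** *Let $j\in W$ have no children in $H$, and obtain $H^-$ by deleting all edges of $H$ into $j$. There is a $C^\infty$ diffeomorphism $\tau$ of $(0,1)^d$ that fixes every factual reference vector and has the following property. For every $e$, the law of $(\tau(\mathbf V^{(0)}),\tau(\mathbf V^{(e)}))$ under $H$ equals the law of $(\mathbf V^{(0)},\mathbf V^{(e)})$ under $H^-$.*

*Proof.* *Step 1: line integrals agree.* Fix all coordinates other than $v_j=s$. The parameter $\theta_j$ is constant on this line. Since $j$ has no children in $H$, the factors $\lambda_i$ for $i\in W\setminus\{j\}$ do not depend on $s$, and they are the same for $H$ and $H^-$.

The recursion (13)–(14) thus depends on $s$ only through $\chi(s)$ and $\lambda_j$. For one continuous function $\Lambda$, depending on the line,

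$$D^H=\Lambda\bigl(\chi(s),\beta(s,\theta_j)\bigr),\qquad D^{H^-}=\Lambda\bigl(\chi(s),\beta(s,1)\bigr). \tag{20}$$

Outside $K$, the two functions agree because $\beta=0$. On $K$, we have $\chi=1$, so their integrals agree by Lemma D.2. Their integrals over the whole line are therefore equal.

*Step 2: the transport.* Set $\tau_i(v)=v_i$ for $i\ne j$, and define $\tau_j(v)$ by

$$\int_0^{\tau_j(v)}D^{H^-}(v_{-j},s)\,\mathrm ds=\int_0^{v_j}D^H(v_{-j},s)\,\mathrm ds. \tag{21}$$

By positivity and Step 1, this is an increasing bijection of each line. Both integrands are smooth, and both are constant in $s$ on a fixed neighborhood of $s=0$. The integrals are therefore smooth in all variables. The implicit function theorem shows that $\tau$ and its inverse are $C^\infty$. Differentiating (21) gives

$$D^{H^-}(\tau(v))\,\partial_{v_j}\tau_j(v)=D^H(v). \tag{22}$$

For $t\ge\frac12$, both integrands equal one, so $\tau$ is the identity there.

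*Step 3: environments that do not target $j$.* Let $j\notin S_e$, which includes the case $e=0$. Consider a line in direction $j$ through a point of $L_e$.

By Lemma D.1(a), no node of $B_e$ is targeted in environment $e$. Hence $\zeta(v_k)=0$ and $\mu_k=1$ for all $k\in B_e$, along the entire line. If $s\in K$, then $\chi(s)=1$. Since $j\in W\setminus S_e$, equation (13) gives $\gamma_e=1$. Then (14) gives $D_{e+1}=1$, and (16) gives $D^H=D^{H^-}=1$.

For $s\notin K$, the two functions already agree by Step 1. They agree on the whole line, so

$$\tau=\mathrm{id}\quad\text{and}\quad D^H=D^{H^-}\qquad\text{on }L_e. \tag{23}$$

Taking $e=0$, and using Step 2 for $t\ge\frac12$, shows that $\tau$ fixes every factual reference vector.

*Step 4: paired laws.* The vector $\mathbf V^{(0)}$ is the same function of $\mathbf U$ in both models, and $\tau$ fixes it. It suffices to compare the conditional laws of the second member of the pair, given $\mathbf U$ and $t=V_w^{(e)}$.

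If $t\ge\frac12$, these laws coincide and $\tau$ is the identity. If $t<\frac12$, Lemma D.4 shows that they have densities $D^H$ and $D^{H^-}$ on the same fiber of $L_e$, obtained by fixing $t$ and the untargeted coordinates. When $j\notin S_e$, equation (23) gives the claim. When $j\in S_e$, the map $\tau$ changes only a targeted coordinate and so preserves the fiber. By (22), it carries the first density to the second. □

*Proof of Theorem 4.3.* Take $\mathcal X=(0,1)^d$, and define decoders by induction on the number of edges of $H$. For the empty graph, put $g_\varnothing=(\Gamma^\varnothing)^{-1}$.

A DAG $H$ with at least one edge has a childless node $j$ with at least one parent. Choose one, take $H^-$ and $\tau$ from Lemma D.5, and put

$$g_H=g_{H^-}\circ\Gamma^{H^-}\circ\tau\circ(\Gamma^H)^{-1}.$$

This is a $C^\infty$ diffeomorphism of the cube. By Lemma D.5, the models $\mathfrak m_H$ and $\mathfrak m_{H^-}$ have the same observed laws. By induction, all models have the observed laws of $\mathfrak m_\varnothing$. Lemmas D.1 and D.3 give the remaining claims. □

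**Remark D.6 (The variables also differ).** Each transport fixes the factual region. Hence $\mathbf X=\mathbf V^{(0)}$ in every model, and all models have the same residuals on $\mathcal X_0$. Let $H$ be the single edge $p\to j$. By (18), the variable $Z_j$ of $\mathfrak m_H$ depends on both $U_p$ and $U_j$, and on no relay residual. In $\mathfrak m_\varnothing$, any variable that depends on both is a relay, and so depends on its own residual. Thus $Z_j$ is not a strictly monotone function of any variable of $\mathfrak m_\varnothing$.

## E THE MINIMAX COUNT

*Proof of Corollary 4.4.* *Necessity.* Suppose $m^2\le d-3$, and fix any design with $m$ environments. Theorem 4.3 gives $|W|\ge2$. The empty graph and a one-edge graph on $W$ yield two models that satisfy TRF and have the same observed laws. Their DAGs have different numbers of edges, so the models are not causally equivalent. Hence $m^\star(d)^2\ge d-2$.

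*Sufficiency.* Let $n$ be the least positive integer with $\binom n2\ge d$. Label the nodes by distinct two-element subsets of $\mathbb Z_n$. For $a,c\in\mathbb Z_n$, use the target sets

$$A_a=\{\text{nodes whose label contains }a\},\qquad C_c=\{\text{nodes }\{x,y\}\text{ with }x+y\ne c\}.$$

If $j=\{a,b\}$ is a node, then $A_a\setminus C_{a+b}=\{j\}$. So every $A_a$ is resolved. For distinct nodes $i$ and $j$, choose $a$ in the label of $i$ but not in that of $j$. Then $A_a$ targets $i$ but not $j$. The resolved environments are separating, and Theorem 4.2 applies to this design of $2n$ environments.

Finally, minimality of $n$ gives $(n-1)(n-2)\le2d-2$. Therefore $(n-\frac32)^2<2d$, and $2n<\sqrt{8d}+3$. □
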